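# Dynamic Regret of Adaptive Gradient Methods under an Unknown Diagonal Scaling

Claude

*Autonomous unpublished manuscript*

Per-coordinate step sizes are meant to find a good scaling of the variables automatically. Methods that compete with the best diagonal preconditioner are known for a fixed objective. It has remained unclear what is possible when the loss changes in every round and reveals a single gradient. In this paper, we settle this question in high dimension for losses that are strongly convex and smooth in an unknown weighted norm. We determine the minimax dynamic regret against arbitrary comparators up to logarithmic factors. Against the minimizers, the coefficient of the squared path-length is cubic in the preconditioned condition number, whereas a linear dependence is attainable when the weights are known. The upper bound is attained by a variant of AdaGrad, called P-AdaGrad, whose coordinates run independently. The cubic lower bound holds even for randomized learners that see all derivatives at the points they query.

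## 1 Introduction

In online convex optimization, a learner chooses $\mathbf x_t\in\mathcal X\subset\mathbb R^p$ in rounds $t=1,\dots,T$. An adversary then chooses a convex loss $f_t$, and the learner pays $f_t(\mathbf x_t)$ and observes $\mathbf g_t=\nabla f_t(\mathbf x_t)$. The *dynamic regret* [1] against comparators $\mathbf u_1,\dots,\mathbf u_T\in\mathcal X$ is
$$
\mathbf{Reg}^d_T=\sum_{t=1}^Tf_t(\mathbf x_t)-\sum_{t=1}^Tf_t(\mathbf u_t).
$$
Constant comparators give the static regret. Another common choice is the sequence of minimizers $\mathbf x_t^*$.

For strongly convex and smooth losses, [2] bounded the regret of online gradient descent (OGD) by the path-length of the minimizers. With several gradients per round, [3] obtained the squared path-length, and [4] refined that analysis. The distance to the minimizer is studied in [5], and general comparators in [6]. These works measure curvature in a norm that the learner knows.

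Suppose that the losses are $\lambda$-strongly convex and $L$-smooth in the norm $\|\mathbf x\|_{\mathbf w}^2=\sum_iw_ix_i^2$. The ratio $\kappa=L/\lambda$ can be arbitrarily smaller than the Euclidean condition number. Given a starting point $\mathbf x_0$, put
$$
R=\|\mathbf u_1-\mathbf x_0\|_{\mathbf w},\qquad S_T=\sum_{t<T}\|\mathbf u_{t+1}-\mathbf u_t\|_{\mathbf w}^2,\qquad G_T=\sum_{t\le T}\|\nabla f_t(\mathbf u_t)\|_{1/\mathbf w}^2 .
$$
A learner who knows $\mathbf w$ can run OGD with step sizes $1/(\lambda mw_i)$. For any $m\ge4\kappa$ this gives (see Section 2.2)
$$
\mathbf{Reg}^d_T\le \frac{G_T}{\lambda m}+\lambda mR^2+\lambda m^2S_T. \tag{1}
$$
We ask what replaces (1) when $\mathbf w$ is unknown.

For one fixed function, Kunstner et al. [7] compete with the optimal diagonal preconditioner up to a factor $\sqrt{2p}$, by querying the function repeatedly. Hypergradient methods learn a scaling for a fixed deterministic or stochastic objective [8, 9], and [10] computes one for a fixed matrix. AdaGrad [11, 12] accepts changing losses and adapts to unknown diagonal smoothness [13]. On a box of side $D_\infty$, however, its bound contains $D_\infty^2\|\mathbf w\|_1$ in place of $R^2$. Comparator-adaptive learners need gradient bounds in advance or pay additional terms [14, 15], and the scale-invariant learners of [16] see the features of a linear model before predicting. To our knowledge, no earlier bound for changing losses depends only logarithmically on the dimension, the weights and the size of the domain.

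Our starting point is the analysis of Nazari and Khorram [17]. They charge the movement of each coordinate of the comparator against that coordinate's AdaGrad accumulator. They then bound the cumulative squared distance to the comparator by a fraction of itself plus a squared path-length. Their curvature conditions are used in the norm generated by the algorithm, and a related assumption appears in the tracking analysis of Adam in [18]. We make this argument work within each coordinate, with no curvature assumption. The resulting inequalities can be combined with any weights afterwards. Table 1 compares the guarantees.

| Reference | Losses | Knows $\mathbf w$ | Gradients per loss | Guarantee |
|---|---|---|---|---|
| [3] | Changing | Yes | $\Theta(\kappa)$ | $O(LR^2+LS_T)$ |
| OGD, by (1) | Changing | Yes | 1 | $O(LR^2+L\kappa S_T)$ |
| [7] | Fixed | No | Many | Rate $1-1/(\sqrt{2p}\,\kappa)$ |
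| AdaGrad, standard analysis | Changing | No | 1 | $O(LD_\infty^2\Vert\mathbf w\Vert_1+LTS_T)$ |
| This paper, Theorem 3 | Changing | No | 1 | $\widetilde O(L\kappa R^2+L\kappa^3S_T)$ |
| This paper, Theorem 7 | Changing | No | 1 | $\Omega(L\kappa R^2+L\kappa^3S_T)$ |

*Table 1: Guarantees when $G_T=0$. All entries except that of [7] are bounds on the dynamic regret.*

**Contributions.** Fix budgets $R,S,G$ for the three quantities above. We show that, for large $p$ and $T$, the minimax dynamic regret with unknown weights is, up to logarithmic factors,
$$
\mathcal M=\inf_{m\ge\kappa}\Big\{\frac{G}{\lambda m}+\lambda m^2R^2+\lambda m^4S\Big\}
\asymp L\kappa R^2+L\kappa^3S+\Big(\frac{G^2R^2}{\lambda}\Big)^{1/3}+\Big(\frac{G^4S}{\lambda^3}\Big)^{1/5}. \tag{2}
$$
Optimizing (1) gives $LR^2+L\kappa S+R\sqrt G+(G^2S/\lambda)^{1/3}$ up to a constant. Ignorance of the weights therefore costs factors $\kappa$ and $\kappa^2$ in the first two terms. It also raises the exponents of $G$ from $1/2$ to $2/3$ and from $2/3$ to $4/5$, even when $\kappa=1$. The upper bound is attained in $O(p)$ time per round, with two scalar parameters in place of $p$ step sizes.

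**Outline.** Section 2 fixes notation and reviews the two basic methods. Section 3 presents the algorithm and its regret bound. Section 4 proves the lower bounds, and Section 5 concludes. The technical lemmas are proved in the Appendix.

## 2 Mathematical Preliminaries and Notations

### 2.1 Notations

Vectors are written in bold, $x_{t,i}$ is coordinate $i$ of $\mathbf x_t$, and $[n]=\{1,\dots,n\}$. The Euclidean norm is $\|\cdot\|$. For positive weights $\mathbf w$, the dual of $\|\cdot\|_{\mathbf w}$ is $\|\cdot\|_{1/\mathbf w}$. The letters $c\in(0,1]$ and $C$ denote absolute constants. For each coordinate, put
$$
\|g_{1:T,i}\|^2=\sum_{t\le T}g_{t,i}^2,\qquad E_{T,i}=\sum_{t\le T}(x_{t,i}-u_{t,i})^2,\qquad S_{T,i}=\sum_{t<T}(u_{t+1,i}-u_{t,i})^2 .
$$
Let $V_T=\sum_i\|g_{1:T,i}\|^2/w_i$ and $E_T=\sum_iw_iE_{T,i}$. We call $E_T$ the tracking error.

A differentiable $f:\mathbb R^p\to\mathbb R$ is $\lambda$-strongly convex and $L$-smooth in $\|\cdot\|_{\mathbf w}$ if, for all $\mathbf x,\mathbf y$,
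$$
\tfrac\lambda2\|\mathbf y-\mathbf x\|_{\mathbf w}^2\le f(\mathbf y)-f(\mathbf x)-\langle\nabla f(\mathbf x),\mathbf y-\mathbf x\rangle\le\tfrac L2\|\mathbf y-\mathbf x\|_{\mathbf w}^2 .
$$
The middle expression is then also at least $\|\nabla f(\mathbf y)-\nabla f(\mathbf x)\|^2_{1/\mathbf w}/(2L)$ [19, Theorem 2.1.5]. Let $b^2$, with $b\ge0$, be its sum over $t$ at $(f,\mathbf x,\mathbf y)=(f_t,\mathbf x_t,\mathbf u_t)$. For such losses,
$$
\mathbf{Reg}^d_T=\sum_t\langle\mathbf g_t,\mathbf x_t-\mathbf u_t\rangle-b^2,\qquad E_T\le\frac{2b^2}{\lambda},\qquad \sqrt{V_T}\le\sqrt{2L}\,b+\sqrt{G_T}. \tag{3}
$$

### 2.2 Review of AdaGrad and Preconditioned OGD

On a box, both methods move coordinate $i$ by $-\eta_{t,i}g_{t,i}$ and then project. AdaGrad takes $\eta_{t,i}$ proportional to $D_\infty/\|g_{1:t,i}\|$. This removes the scale of the gradient, but not the scale of the variable.

Preconditioned OGD takes $\eta_{t,i}=1/(\lambda mw_i)$. Expanding $\|\mathbf x_{t+1}-\mathbf u_t\|^2_{\mathbf w}$ and summing gives
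$$
\sum_t\langle\mathbf g_t,\mathbf x_t-\mathbf u_t\rangle\le\frac{\lambda m}{2}R^2+\lambda m\sqrt{E_TS_T}+\frac{V_T}{2\lambda m}.
$$
By (3), the second term is at most $b^2/2+\lambda m^2S_T$. For $m\ge4\kappa$, the third is at most $b^2/2+G_T/(\lambda m)$. This proves (1).

## 3 Patient AdaGrad

In Algorithm 1, each coordinate runs AdaGrad on its own interval, which starts very small. The interval doubles only after the iterate has landed on its boundary $m$ times. At fixed times, it is recentered at the average of the recent iterates and shrunk again.

Step sizes that divide a learned distance by a gradient accumulator appear in [20], and expanding truncations are classical in stochastic approximation [21]. The point here is the delay of $m$ hits, which lets the tracking error pay for an interval that has grown too large.

> **Algorithm 1: Patient AdaGrad (P-AdaGrad).**
>
> **Input:** $\mathbf x_0\in\mathcal X=\prod_i\mathcal X_i$, integer patience $m\ge1$, integer depth $\ell\ge2$.
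>
> Set $\mathbf x_1=\mathbf x_0$, $\tau=\ell m^2$ and $\rho=2^{2-\ell}D_\infty$. For $t=1,\dots,T$:
>
> 1. If $t\equiv1\pmod\tau$, start an *epoch*. If $t>1$, first replace $\mathbf x_t$ by $\frac1\tau\sum_{s=t-\tau}^{t-1}\mathbf x_s$. Set $\mathbf z=\mathbf x_t$ and $(r_i,v_i,h_i)=(\rho,0,0)$ for all $i$.
> 2. Play $\mathbf x_t$ and observe $\mathbf g_t$.
> 3. For each $i\in[p]$:
>    - Set $v_i\leftarrow v_i+g_{t,i}^2$.
>    - Let $x_{t+1,i}$ be the projection of $x_{t,i}-r_ig_{t,i}/\sqrt{v_i}$ onto $\mathcal X_i\cap[z_i-r_i,z_i+r_i]$, with $0/0=0$.
>    - If $|x_{t+1,i}-z_i|=r_i$, record a *hit*: $h_i\leftarrow h_i+1$.
>    - If $h_i=m$, set $(r_i,v_i,h_i)\leftarrow(2r_i,0,0)$.

**Assumption A.** For some positive weights $\mathbf w$, unknown to the learner, every $f_t$ is $\lambda$-strongly convex and $L$-smooth on $\mathbb R^p$ in $\|\cdot\|_{\mathbf w}$.

**Assumption B.** Each $\mathcal X_i$ is a closed interval of positive length at most $D_\infty$.

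The value $D_\infty$ will enter only through a logarithm. For an unconstrained problem, any crude box containing the comparators will do. Our main tool is the following inequality.

**Lemma 1.** *Under Assumption B, for arbitrary vectors $\mathbf g_t$, arbitrary $\mathbf u_t\in\mathcal X$ and every $i\in[p]$, Algorithm 1 satisfies*
$$
\sum_{t=1}^Tg_{t,i}(x_{t,i}-u_{t,i})\le\|g_{1:T,i}\|\Big(17\sqrt{\frac{E_{T,i}}m}+11\sqrt{\ell m}\,|u_{1,i}-x_{0,i}|+22\,\ell m^{3/2}\sqrt{S_{T,i}}+3\rho\sqrt T\Big).
$$

The proof is in the Appendix.

**Remark 2.** Lemma 1 involves no weights. Multiply and divide its right side by $\sqrt{w_i}$, sum over $i$, and apply the Cauchy–Schwarz and Minkowski inequalities. For every $\mathbf w$ simultaneously, this gives
$$
\sum_t\langle\mathbf g_t,\mathbf x_t-\mathbf u_t\rangle\le\sqrt{V_T}\Big(17\sqrt{E_T/m}+\Psi\Big), \tag{4}
$$
where
$$
\Psi=11\sqrt{\ell m}\,R+22\,\ell m^{3/2}\sqrt{S_T}+3\rho\sqrt{T\|\mathbf w\|_1}.
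$$

Curvature now absorbs both $E_T$, as in [17], and $V_T$, as in small-loss analyses [22].

**Theorem 3.** *Let Assumptions A and B hold and let $m\ge1156\kappa$. For every comparator sequence in $\mathcal X$, Algorithm 1 satisfies*
$$
\mathbf{Reg}^d_T\le C\Big(\frac{G_T}{\lambda m}+\ell\lambda m^2R^2+\ell^2\lambda m^4S_T+4^{-\ell}\lambda mTD_\infty^2\|\mathbf w\|_1\Big). \tag{5}
$$
*If $G_T=0$, then $\mathbf{Reg}^d_T\le2L\Psi^2$ and $E_T\le16\kappa\Psi^2$.*

*Proof.* Put $\varepsilon=34\sqrt{\kappa/m}\le\frac12$, $\xi=\sqrt{G_T/(2L)}$ and $\psi=\sqrt{2L}\,\Psi$. Combining (3) and (4),
$$
\mathbf{Reg}^d_T\le(b+\xi)(\varepsilon b+\psi)-b^2\le-\frac{b^2}2+b(\psi+\varepsilon\xi)+\xi\psi. \tag{6}
$$
Maximizing over $b$, we obtain
$$
\mathbf{Reg}^d_T\le\psi^2+\varepsilon^2\xi^2+\xi\psi=2L\Psi^2+\frac{578\,G_T}{\lambda m}+\Psi\sqrt{G_T}\le\frac{579\,G_T}{\lambda m}+\lambda m\Psi^2 .
$$
The last step uses $\Psi\sqrt{G_T}\le G_T/(\lambda m)+\lambda m\Psi^2/4$ and $2L\le\lambda m/2$. Substituting $\Psi$ and $\rho$ gives (5).

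If $G_T=0$, the same display gives $\mathbf{Reg}^d_T\le2L\Psi^2$. In this case each $\mathbf u_t$ minimizes $f_t$, so the regret is nonnegative. Then (6) forces $b\le2\psi$, and (3) gives $E_T\le16\kappa\Psi^2$. ∎

**Remark 4.** A depth $\ell$ of order $\log\big(2+TD_\infty^2\|\mathbf w\|_1/(R^2+S)\big)$ makes the last term of (5) negligible. Any upper estimate of this logarithm can be used. Tuning $m$ then gives regret $O(\ell^2\mathcal M)$. For $G=0$, the choice is $m=\lceil1156\kappa\rceil$, whatever the drift.

**Remark 5.** We record two further consequences.

*Interpolation.* Suppose that all losses share an unconstrained minimizer $\mathbf x^*\in\mathcal X$. This covers the overparametrized stochastic regime, which [7] names as a possible extension. Apply Theorem 3 to one epoch with $m\ge16000\kappa$. By Jensen's inequality, consecutive centers satisfy
$$
\|\mathbf z'-\mathbf x^*\|_{\mathbf w}^2\le\tfrac14\|\mathbf z-\mathbf x^*\|_{\mathbf w}^2+288\kappa\rho^2\|\mathbf w\|_1 .
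$$
Convergence is thus linear on every sample path, down to a floor that is exponentially small in $\ell$.

*Games.* Coordinate $i$ uses only $g_{t,i}$, so the coordinates may be separate players, and $\mathbf g_t$ need not be a gradient. Suppose that the equilibria $\mathbf u_t\in\mathcal X$ satisfy
$$
\langle\mathbf g_t,\mathbf x_t-\mathbf u_t\rangle\ge\max\big\{\lambda\|\mathbf x_t-\mathbf u_t\|_{\mathbf w}^2,\ \|\mathbf g_t\|^2_{1/\mathbf w}/L\big\}.
$$
Let $Y$ be the sum of the left sides. For $m\ge1156\kappa$, (4) gives $Y\le Y/2+\Psi\sqrt{LY}$, and hence $E_T\le4\kappa\Psi^2$.

## 4 Lower Bounds

In this section, $\mathbf x_0=0$ and the learner may play anywhere in $\mathbb R^p$. We first treat $G=0$, where we allow a stronger oracle. A *$K$-query local learner* chooses $K$ points simultaneously in each round, one of which is its action. It then learns the germ of $f_t$ at these points, and in particular every derivative that exists there.

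The minimizer will have components in about $\kappa$ groups of coordinates. Only one group is visible at a time, and sorting its coordinates into soft and stiff ones takes about $\kappa$ rounds. Hiding random data from a local oracle in this way follows [23, 24].

Let $\kappa\ge2\cdot10^{11}$ and put
$$
q=\lfloor10^{-11}\kappa\rfloor,\qquad\Lambda=\kappa/64,\qquad\gamma=1/100 .
$$
Take $q$ groups of $N$ coordinates each. Independently for each coordinate, draw a uniform sign $\sigma_i$ and an independent label $\omega_i$. The label is $0$ with probability $1/2$, and equals each $j\in[q]$ with probability $1/(2q)$. Call $i$ *soft* if $\omega_i=0$, and set
$$
(w_i,u_i)=(1,\sigma_i)\ \text{ if $i$ is soft},\qquad (w_i,u_i)=(\Lambda,0)\ \text{ otherwise}.
$$

Write round $t\le q^2$ as $t=(k-1)q+j$ with $k,j\in[q]$. Let $W_t$ consist of the coordinates of group $k$ with label $j$. Subscripts such as $<k$ and $>k$ denote restriction to the corresponding groups. Define
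$$
P_t(\mathbf x)=\frac1{16}\Big(\|\mathbf x_{<k}-\mathbf u_{<k}\|^2+\|\mathbf x_{\ge k}\|^2+(\Lambda-1)\sum_{i\in W_t}x_i^2\Big)-\gamma\sum_{i\in\text{group }k}\sigma_ix_i .
$$

For a point $\mathbf x$, let $A$ be the set of $i$ in group $k$ with $\omega_i\notin[j-1]$ and $|x_i|>10^{-3}$. Call $\mathbf x$ *blind* in round $t$ if both of the following hold:

- (a) $\langle\mathbf x_{>k},\mathbf u_{>k}\rangle\le\frac{\sqrt N}{50}\|\mathbf x_{>k}\|$;
- (b) $|A|\le N/1000$ or $|A\cap W_t|\ge|A|/(4q)$.

**Lemma 6.** *For every outcome of the signs and labels and every $t\le q^2$, there is a function $F_t$ with minimizer $\mathbf u$ that is $(1/\kappa)$-strongly convex and $1$-smooth in $\|\cdot\|_{\mathbf w}$, and has the following property. If group $k$ has at least $N/3$ soft coordinates and $\mathbf x$ is blind in round $t$, then $F_t=P_t$ near $\mathbf x$ and $F_t(\mathbf x)-F_t(\mathbf u)\ge N/2000$.*

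The proof is in the Appendix. We can now state the first lower bound.

**Theorem 7.** *Let $0<\lambda\le L$, $R>0$, $S\ge0$, $T\ge2\kappa^2$ and $p\ge C\kappa^2\log(2\kappa K)$. For every randomized $K$-query local learner, there are weights $\mathbf w\in[1,\kappa]^p$ and losses satisfying Assumption A, all fixed in advance, with the following properties. The minimizers satisfy $\|\mathbf x_1^*\|_{\mathbf w}\le R$, $S_T\le S$ and $\|\mathbf x_t^*\|_\infty\le R+\sqrt S$. Against them, with probability at least $1/2$,*
$$
\mathbf{Reg}^d_T\ge cL(\kappa R^2+\kappa^3S)\qquad\text{and}\qquad E_T\ge c(\kappa^2R^2+\kappa^4S).
$$

*Proof.* It suffices to give a finitely supported random instance on which the bounds hold with probability at least $1/2$ for each value of the learner's random seed. Averaging then yields a fixed instance. So fix the seed.

Suppose first that $\kappa<2\cdot10^{11}$. Take unit weights and $f_t=\frac L2\|\mathbf x-\mathbf x_t^*\|^2$. If $R^2\ge S$, let all minimizers equal $\pm R\mathbf e_1$, with one random sign. Otherwise, let $\mathbf x_1^*=0$ and let all later minimizers equal $\pm\sqrt S\mathbf e_1$. In the first round that depends on the sign, the squared error is at least $\max\{R^2,S\}$ with probability at least $1/2$. This proves the claim for bounded $\kappa$.

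For larger $\kappa$, use the construction above with $N=\lceil C'q\log(2qK)\rceil$, where $C'$ is a large absolute constant. For $t\le q^2$, set
$$
\theta_t=\frac{R}{\sqrt{qN}}+(t-1)\sqrt{\frac{S}{q^3N}},\qquad f_t(\mathbf x)=L\theta_t^2F_t(\mathbf x/\theta_t),
$$
and repeat the last loss afterwards. Any unused coordinate receives weight $1$ and contributes $Lx_i^2/16$ to every loss. Assumption A holds and $\mathbf x_t^*=\theta_t\mathbf u$. Since $\|\mathbf u\|_{\mathbf w}^2\le qN$ and $N\ge q$, the three conditions on the minimizers hold for every outcome.

Consider an auxiliary run in which each $F_t$ is replaced by $P_t$. Its queries in round $t=(k-1)q+j$ are determined by the signs and labels of the earlier groups, the signs of group $k$, and the sets $W_s$ for $s<t$. Condition on these data, and let $\mathbf x$ be one of the queries divided by $\theta_t$.

The entries of $\mathbf u_{>k}$ remain independent, centered and bounded by $1$ in absolute value. By Hoeffding's inequality, (a) fails with probability at most $e^{-N/5000}$.

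The set $A$ is determined by the conditioning. Its elements belong to $W_t$ independently, each with probability at least $1/(2q)$. If $|A|>N/1000$, the Chernoff bound shows that (b) fails with probability at most $e^{-|A|/(16q)}\le e^{-N/(16000q)}$.

Finally, without conditioning, a group has fewer than $N/3$ soft coordinates with probability at most $e^{-N/18}$. For large $C'$,
$$
qe^{-N/18}+Kq^2\big(e^{-N/5000}+e^{-N/(16000q)}\big)\le\tfrac12 .
$$
So with probability at least $1/2$, every group has at least $N/3$ soft coordinates and every rescaled auxiliary query is blind. On this event, Lemma 6 and induction on $t$ show that the true and auxiliary runs coincide for $q^2$ rounds.

Consider the first $T'=q\lfloor q/2\rfloor\ge q^2/3$ rounds on this event. Round $t$ has regret at least $L\theta_t^2N/2000$. By (a) and $w_i\ge1$, it also has
$$
\|\mathbf x_t-\mathbf x_t^*\|_{\mathbf w}^2\ge\theta_t^2\Big(\|\mathbf u_{>k}\|^2-\frac N{2500}\Big)\ge\frac{\theta_t^2qN}{7}.
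$$
Moreover,
$$
N\sum_{t\le T'}\theta_t^2\ge\frac{T'R^2}{q}+\frac{T'^3S}{8q^3}\ge\frac{qR^2}{3}+\frac{q^3S}{216}.
$$
All other rounds contribute nonnegative amounts, and $q\asymp\kappa$. Both bounds follow. ∎

To obtain the terms in $G$, we let the adversary spend its gradient budget on imitating a larger condition number. Put $a(m)=\lambda m^2R^2+\lambda m^4S$, and let $m_*$ be the smallest real $m\ge\kappa$ with $G/(\lambda m)\le a(m)$. Since $a$ increases and $G/(\lambda m)$ does not, $a(m_*)\le\mathcal M\le2a(m_*)$.

**Theorem 8.** *Let $0<\lambda\le L$, $R>0$, $S,G\ge0$, $T\ge2m_*^2$ and $p\ge Cm_*^2\log(2m_*)$. Consider any randomized learner that observes $f_t(\mathbf x_t)$ and $\nabla f_t(\mathbf x_t)$. There are fixed weights $\mathbf w\in[1,m_*]^p$, fixed comparators with $\|\mathbf u_1\|_{\mathbf w}\le R$ and $S_T\le S$, and a rule that chooses $f_t$ after seeing $\mathbf x_t$, such that Assumption A and $G_T\le G$ always hold and*
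$$
\mathbb E\,\mathbf{Reg}^d_T\ge c\,\mathcal M .
$$
*For a deterministic learner, the losses can also be fixed in advance.*

*Proof.* If $m_*=\kappa$, this follows from Theorem 7. Otherwise $G=\lambda m_*a(m_*)$. Apply Theorem 7 with $K=1$ and smoothness constant $\lambda m_*$, and let $c_0\le1$ be its constant. We obtain weights $\mathbf w$ and losses $f_t'$, whose minimizers $\mathbf u_t$ will be our comparators.

Along the learner's run on these losses, put $\mathbf g_t=\nabla f_t'(\mathbf x_t)$ and $y_t=\langle\mathbf g_t,\mathbf x_t-\mathbf u_t\rangle$. Since $\nabla f_t'(\mathbf u_t)=0$, the inequalities of Section 2.1 give
$$
y_t\ge\max\Big\{\lambda\|\mathbf x_t-\mathbf u_t\|^2_{\mathbf w},\ \frac{\|\mathbf g_t\|_{1/\mathbf w}^2}{\lambda m_*},\ f_t'(\mathbf x_t)-f_t'(\mathbf u_t)\Big\}. \tag{7}
$$
Let $s$ be the first round in which $\sum_{t\le s}y_t\ge c_0a(m_*)$, with $s=\infty$ if there is none. By Theorem 7 and (7), $s\le T$ with probability at least $1/2$. In that case choose $\alpha\in(0,1]$ with $\sum_{t<s}y_t+\alpha y_s=c_0a(m_*)$. The adversary plays
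$$
f_t(\mathbf x)=\begin{cases}
f_t'(\mathbf x_t)+\langle\mathbf g_t,\mathbf x-\mathbf x_t\rangle+\frac\lambda2\|\mathbf x-\mathbf x_t\|_{\mathbf w}^2,&t<s,\\[2pt]
\alpha\langle\mathbf g_s,\mathbf x-\mathbf u_s\rangle+\frac\lambda2\|\mathbf x-\mathbf u_s\|^2_{\mathbf w},&t=s,\\[2pt]
\frac\lambda2\|\mathbf x-\mathbf u_t\|^2_{\mathbf w},&t>s.
\end{cases}
$$
Every loss has Hessian $\lambda\,\mathrm{diag}(\mathbf w)$, so Assumption A holds. The observations before round $s$ agree with those from $f_t'$. Hence the actions through round $s$ are unchanged.

For $t<s$, the regret in round $t$ is $y_t-\frac\lambda2\|\mathbf x_t-\mathbf u_t\|_{\mathbf w}^2\ge y_t/2$. By (7),
$$
\|\nabla f_t(\mathbf u_t)\|^2_{1/\mathbf w}=\|\mathbf g_t\|^2_{1/\mathbf w}-2\lambda y_t+\lambda^2\|\mathbf x_t-\mathbf u_t\|^2_{\mathbf w}\le\lambda m_*y_t .
$$
Round $s$ has regret at least $\alpha y_s$ and adds at most $\lambda m_*\alpha y_s$ to $G_T$. Later rounds have nonnegative regret and add nothing to $G_T$.

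Therefore $G_T\le\lambda m_*c_0a(m_*)\le G$ always. The regret is always nonnegative, and it is at least $c_0a(m_*)/2$ when $s\le T$. Its expectation is thus at least $c_0\mathcal M/8$. A deterministic learner can be simulated in advance, which gives the last claim. ∎

**Remark 9.** The hard comparators lie in a cube of side $D_\infty=2(R+\sqrt S)$, and the hard weights satisfy $\|\mathbf w\|_1\le pm_*$. On this class, Theorem 3 applies with $\ell=O(\log(pT))$. The upper and lower bounds therefore differ by a factor $O(\log^2(pT))$.

## 5 Conclusion

We have determined, up to logarithmic factors, the dimension-free price of not knowing the best diagonal scaling of strongly convex and smooth online losses. The terms $mR^2$ and $m^2S$ in the bound for preconditioned OGD become $m^2R^2$ and $m^4S$. P-AdaGrad attains this rate with one gradient per round and no communication between coordinates.

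The algorithm requires its patience to be tuned, and we have not optimized the constants. We leave open the minimax rate in low dimension, the rate with several sequential queries per round, and whether randomization improves the terms in $G$ against an oblivious adversary.

## Appendix

### Details of Section 3

We use the following inequality [25, Lemma 3.5]. For nonnegative $y_1,\dots,y_n$, with $0/0=0$,
$$
\sum_{t=1}^n\frac{y_t}{\sqrt{y_1+\dots+y_t}}\le2\sqrt{y_1+\dots+y_n}. \tag{8}
$$

Throughout this part, fix a coordinate and drop its index.

**Lemma 10.** *Let $I$ be an epoch with first round $t_0$ and center $z$. Put*
$$
V=\sum_{t\in I}g_t^2,\qquad E=\sum_{t\in I}(x_t-u_t)^2,\qquad U=|u_{t_0}-z|+\sum_{t\in I,\ t<T}|u_{t+1}-u_t| .
$$
*Then*
$$
\sum_{t\in I}g_t(x_t-u_t)\le\sqrt V\Big(3\rho+6\sqrt{E/m}+11\sqrt{\ell m}\,U\Big).
$$

*Proof.* Translate so that $z=0$. Then $|u_t|\le U$ on $I$. Call a maximal run of rounds with the same radius a *phase*. After $\ell-1$ doublings the radius is $2D_\infty$, and no hit is possible. So there are at most $\ell$ phases, each with at most $m$ hits.

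Fix a phase $J$ with radius $r$, and let $V_J=\sum_{t\in J}g_t^2$. Initial rounds with a zero accumulator contribute nothing and may be discarded. On the remaining rounds, the step size $\eta_t=r/\sqrt{v_t}$ is nonincreasing and $1/\eta_t\le\sqrt{V_J}/r$. By (8), $\sum_J\eta_tg_t^2\le2r\sqrt{V_J}$.

Split the gradient as
$$
g_t=\hat g_t+e_t,\qquad\hat g_t=\frac{x_t-x_{t+1}}{\eta_t}.
$$
Here $x_{t+1}$ denotes the projected point, before any recentering. Since $x_t$ lies in the interval onto which we project, both $\hat g_t$ and $e_t$ lie between $0$ and $g_t$. We bound three sums.

First, $\hat g_tx_t=(x_t^2-x_{t+1}^2)/(2\eta_t)+\eta_t\hat g_t^2/2$. Summation by parts and $x_t^2\le r^2$ give
$$
\sum_J\hat g_tx_t\le\tfrac12r\sqrt{V_J}+r\sqrt{V_J}. \tag{9a}
$$

Second, summation by parts and $|x_t|\le r$ show that the sum of $\hat g_t$ over any initial segment of $J$ has absolute value at most $2\sqrt{V_J}$. The comparator has size at most $U$ and total variation at most $U$. Another summation by parts therefore gives
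$$
-\sum_J\hat g_tu_t\le4U\sqrt{V_J}. \tag{9b}
$$

Third, write $e_t(x_t-u_t)=\eta_te_t\hat g_t+e_t(x_{t+1}-u_t)$. The first term is at most $\eta_tg_t^2/4$. For the second, suppose $e_t\ne0$, so that the projection is active.

- If round $t$ is not a hit, the step was stopped by an endpoint of $\mathcal X_i$. Since $u_t\in\mathcal X_i$, we have $e_t(x_{t+1}-u_t)\le0$.
- If round $t$ is a hit, then $e_tx_{t+1}\le0$, because the projection interval contains $0$. Hence $e_t(x_{t+1}-u_t)\le|g_t|U$.

There are at most $m$ hits, so by the Cauchy–Schwarz inequality,
$$
\sum_Je_t(x_t-u_t)\le\tfrac12r\sqrt{V_J}+U\sqrt{mV_J}. \tag{9c}
$$

Adding (9a)–(9c), the phase contributes at most $(2r+5\sqrt m\,U)\sqrt{V_J}$. Let $\bar r$ be the radius of the last phase of $I$. The squared radii sum to at most $4\bar r^2/3$, so summing over phases gives
$$
\sum_{t\in I}g_t(x_t-u_t)\le\big(3\bar r+5\sqrt{\ell m}\,U\big)\sqrt V. \tag{10}
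$$

It remains to bound $\bar r$. If $\bar r>\rho$, the preceding phase had $m$ hits. Each produced an iterate of absolute value $\bar r/2$ that was played within $I$. At least one of these $m$ iterates satisfies $|x_t-u_t|\le\sqrt{E/m}$. Thus, in all cases,
$$
\bar r\le\rho+2U+2\sqrt{E/m}.
$$
Substituting into (10) proves the lemma. ∎

#### Proof of Lemma 1

Index the epochs by $n$, with rounds $I_n$, first rounds $t_n$ and centers $z_n$. Let $V^{(n)},E^{(n)},U^{(n)}$ be the quantities of Lemma 10, and put $S^{(n)}=\sum_{t\in I_n,\,t<T}(u_{t+1}-u_t)^2$. The path-length within $U^{(n)}$ is at most $\sqrt{\tau S^{(n)}}$.

For $n\ge2$,
$$
z_n-u_{t_n}=\frac1\tau\sum_{t\in I_{n-1}}(x_t-u_t)+\frac1\tau\sum_{t\in I_{n-1}}(u_t-u_{t_n}),
$$
and hence
$$
U^{(n)}\le\sqrt{E^{(n-1)}/\tau}+\sqrt{\tau S^{(n-1)}}+\sqrt{\tau S^{(n)}} .
$$
Also $U^{(1)}\le|u_1-x_0|+\sqrt{\tau S^{(1)}}$. Minkowski's inequality gives
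$$
\Big(\sum_n(U^{(n)})^2\Big)^{1/2}\le|u_1-x_0|+\sqrt{E_{T,i}/\tau}+2\sqrt{\tau S_{T,i}}. \tag{11}
$$

There are at most $T$ epochs. Summing Lemma 10 and applying the Cauchy–Schwarz inequality,
$$
\sum_{t\le T}g_t(x_t-u_t)\le\|g_{1:T,i}\|\Big(3\rho\sqrt T+6\sqrt{E_{T,i}/m}+11\sqrt{\ell m}\Big(\sum_n(U^{(n)})^2\Big)^{1/2}\Big).
$$
Inserting (11) and $\tau=\ell m^2$ gives the claim. ∎

### Details of Section 4

We use the following duality [26, Theorem 3]: a closed convex function is $\beta$-smooth in a norm if and only if its conjugate is $(1/\beta)$-strongly convex in the dual norm. The construction of a smooth convex extension as a convex envelope of quadratics follows [27].

#### Proof of Lemma 6

Write $P=P_t$, $W=W_t$ and $\Delta=N/1000$. Define
$$
\tilde P(\mathbf x)=P(\mathbf x)-\frac{\|\mathbf x-\mathbf u\|_{\mathbf w}^2}{2\kappa},\qquad Q(\mathbf x)=-\Delta+\frac14\|\mathbf x-\mathbf u\|_{\mathbf w}^2 .
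$$
Since $w_i/\kappa\le1/64$, both are strictly convex quadratics, and both are $\frac12$-smooth in $\|\cdot\|_{\mathbf w}$.

Let $H=(\max\{\tilde P^*,Q^*\})^*$, where stars denote conjugates. This is the largest closed convex function below both $\tilde P$ and $Q$. A maximum of $2$-strongly convex functions is $2$-strongly convex, so $H$ is $\frac12$-smooth. Set
$$
F_t(\mathbf x)=H(\mathbf x)+\frac{\|\mathbf x-\mathbf u\|^2_{\mathbf w}}{2\kappa}.
$$
This function is $(1/\kappa)$-strongly convex and $1$-smooth.

*The minimizer.* Every coordinate, soft or not, satisfies
$$
\frac{w_i(x_i-u_i)^2}{\kappa}\le\frac{x_i^2}{64}+\frac2\kappa . \tag{12}
$$
The function $\tilde P$ is separable. Coordinates of earlier groups contribute nonnegative amounts to it. By (12), those of later groups contribute at least $-1/\kappa$ each. Those of group $k$ contribute at least
$$
\frac{7x_i^2}{128}-\gamma|x_i|-\frac1\kappa\ge-\frac{32\gamma^2}{7}-\frac1\kappa .
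$$
Consequently,
$$
\tilde P\ge-\frac{32\gamma^2N}{7}-\frac{qN}\kappa\ge-\frac\Delta2 . \tag{13}
$$
It follows that $H\ge-\Delta=Q(\mathbf u)\ge H(\mathbf u)$. So $\mathbf u$ minimizes $F_t$, and $F_t(\mathbf u)=-\Delta$.

*A condition for agreement.* We have $H(\mathbf x)=\tilde P(\mathbf x)$, and hence $F_t(\mathbf x)=P(\mathbf x)$, whenever the tangent plane of $\tilde P$ at $\mathbf x$ lies below $Q$. This happens exactly when
$$
\tilde P(\mathbf x)-\langle\nabla\tilde P(\mathbf x),\mathbf x-\mathbf u\rangle+\|\nabla\tilde P(\mathbf x)\|^2_{1/\mathbf w}\le-\Delta .
$$
Since $\|\nabla\tilde P\|_{1/\mathbf w}^2\le2\|\nabla P\|^2_{1/\mathbf w}+2\kappa^{-2}\|\mathbf x-\mathbf u\|_{\mathbf w}^2$, the left side is at most
$$
\Phi(\mathbf x)=P(\mathbf x)-\langle\nabla P(\mathbf x),\mathbf x-\mathbf u\rangle+2\|\nabla P(\mathbf x)\|^2_{1/\mathbf w}+\frac{\|\mathbf x-\mathbf u\|^2_{\mathbf w}}\kappa .
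$$
By continuity, it suffices to show that $\Phi(\mathbf x)<-\Delta$ at blind points.

*Blind points.* Write $\Phi=\sum_i\Phi_i$. We use (12), $w_i\ge1$, and $\gamma|x_i|/2\le x_i^2/128+8\gamma^2$.

- In an earlier group,
$$\Phi_i\le\Big(-\frac1{16}+\frac1{32}+\frac1{64}\Big)(x_i-u_i)^2\le0 .$$
- In a later group,
$$\Phi_i\le\Big(\frac{x_iu_i}8-\frac{x_i^2}{64}\Big)+\frac2\kappa .$$
By (a), these brackets sum to at most $\max_y\big(\sqrt N\,y/400-y^2/64\big)=N/10^4$.
- In group $k$, for $i\notin W$,
$$\Phi_i\le\Big(\frac{x_iu_i}8-\frac{x_i^2}{128}\Big)-\gamma u_i^2+10\gamma^2+\frac2\kappa .$$
- For $i\in W$, where $u_i=0$ and $w_i=\Lambda$,
$$\Phi_i\le-\frac{\Lambda x_i^2}{32}+\frac{3x_i^2}{128}+10\gamma^2\le\Big(-\frac{\Lambda x_i^2}{128}\Big)+10\gamma^2 .$$

Consider the brackets belonging to group $k$. If $i\notin A$, then $u_i=0$ or $|x_i|\le10^{-3}$, so the bracket is at most $1/8000$. If $i\in A\setminus W$, it is at most $1/2$. If $i\in A\cap W$, it is at most $-10^{-6}\Lambda/128\le-2q$. By (b), the brackets of $A$ therefore sum to at most $|A|/2-2q|A\cap W|\le N/2000$.

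Group $k$ has at least $N/3$ soft coordinates, so the terms $-\gamma u_i^2$ sum to at most $-N/300$. Altogether,
$$
\frac{\Phi(\mathbf x)}N\le-\frac1{300}+\frac1{1000}+\frac1{8000}+\frac1{2000}+\frac1{10^4}+\frac{2q}\kappa<-\frac1{1000}.
$$
Thus $F_t=P$ near $\mathbf x$. Finally, (13) gives
$$
F_t(\mathbf x)-F_t(\mathbf u)\ge\tilde P(\mathbf x)+\Delta\ge\Delta/2=N/2000 .\qquad∎
$$
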